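\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib,times}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bl}{{\mathbf l}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DO}{D^{\mathcal O(1)}}
\newcommand{\floor}[1]{{\lfloor #1\rfloor}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
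\newtheorem{Co}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{As}[Th]{Assumption}

\title{Sharp Thresholds for Recovering a Randomly Perturbed Surface\\ from Score Derivatives and from Noisy Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let data be generated by a periodic $\beta$-H\"older map from the $d$-dimensional cube to $\R^D$ and corrupted by Gaussian noise of known level $\sigma$. We assume that the map contains a small random perturbation at every scale, and we ask what is needed to recover its image within Hausdorff distance $\eps$. Put $m=d\log(1/\eps)/(\beta\log D)$. Suppose that $m\to\infty$, that $m\leq D^{o(1)}$, and that $\sigma$ is bounded below and at most $e^D$. We prove that finite-precision derivatives of the score at a single point, up to order $(1+o(1))m$, are necessary and sufficient, and that the sample complexity is $(\sigma^2/\eps)^{(1+o(1))m}$. For fixed $\sigma$ the optimal error with $n$ samples in this regime is therefore $\exp\{-(1+o(1))\sqrt{(\beta/d)\log D\log n}\}$. Both thresholds are attained by one algorithm, which solves $\mathrm{poly}(1/\eps)$ linear programs and linear systems of size $\mathrm{poly}(1/\eps)$.
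\end{abstract}

\section{Introduction}

High-dimensional data with few degrees of freedom are often described by the model
\begin{equation}\label{eq:model}
X=g^*(U)+\sigma Z,\qquad U\sim\mathrm{Un}([0,1]^d),\quad Z\sim\cN(0,I_D),
\end{equation}
where $g^*$ is an unknown H\"older map. \citet{YPb} showed that neural networks of size polynomial in $D$ approximate the score function of $X$ together with its derivatives of any fixed order. Estimation of the score and of its Jacobian matrix was studied by \citet{YPa} and \citet{YMP}. Among the applications discussed by \citet{YPb}, the one that needs the most derivatives is density ridge estimation, and it needs three.

The ridge is a substitute for the object of real interest, the hidden surface $\cM=g^*([0,1]^d)$. \citet{GPVW12} proved that the worst-case Hausdorff risk of estimating a manifold under Gaussian noise decays at best logarithmically in the sample size, and this led them to estimate the ridge instead \citep{GPVW14}. Methods that recover a manifold under large noise exist \citep{FILN,FGLMN}, but their sample bounds grow very quickly as the target accuracy falls below the noise level.

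Faster rates are known under special structure. Examples are polygonal curves with at most $D$ segments \citep{LK}, algebraic sets of known degree \citep{GMSS}, and isolated atoms of a mixing measure \citep{NLBH}. For finite mixtures, a large ambient dimension is known to help once the centers are randomly perturbed \citep{ABGRV,BCMV}. None of these results covers a surface with unknown details at every scale. We study the following question.

\begin{quote}
\emph{How many derivatives of the score, and how many noisy samples, does it take to recover a typical H\"older surface in high dimension?}
\end{quote}

\head{Contribution.}
We interpret ``typical'' as in smoothed analysis \citep{ST}: an arbitrary periodic generator with bounded Euclidean H\"older norm receives a small random perturbation of the same smoothness. The answer depends on the target accuracy $\eps$ through the number
\begin{equation}\label{eq:m}
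m=\frac{d\log(1/\eps)}{\beta\log D},\qquad\text{so that}\quad D^m=\eps^{-d/\beta}.
\end{equation}
Our results hold when $m$ exceeds a large constant and is at most a small power of $D$, and when $\sigma$ is known, bounded below and at most $e^D$. Up to a factor $1\pm\delta$ in $m$, derivatives of order up to $m$ at one point, given to finite precision, are necessary and sufficient. In the same sense, $(\sigma^2/\eps)^m$ samples are necessary and sufficient. This gives the leading term of the logarithm of the sample complexity, including its dependence on $d$, $\beta$, $D$ and $\sigma$. The upper bounds come from an efficient coarse-to-fine algorithm.

\head{Paper structure.}
Section \ref{sec:prelim} defines the generators and the perturbation. Section \ref{sec:main} states the results and compares them with earlier work. Upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}. The appendices contain the proofs of the lemmas and two standard facts.

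\head{Notation.}
Multi-indices are set in bold, and $|\bk|$, $\bk!$, $x^\bk$, $\partial^\bk$ have their usual meaning. For the smoothness index only, $\floor\beta$ is the largest integer strictly less than $\beta$. We write $\wedge$ and $\vee$ for minimum and maximum, and put $b=\beta\wedge1$ and $\beta'=\beta\vee1$, so that $b\beta'=\beta$. Constants $C,c>0$ may change from line to line. They do not depend on $D$, $\eps$, $n$, $\sigma$ or the generator.

\section{Preliminaries and notations}\label{sec:prelim}

\head{Norms.}
The Euclidean norm of a vector or tensor is $\|\cdot\|$. For $t\in\R^d$ we write $|t|$ for the maximum norm, and for points of the torus $\R^d/\Z^d$ we write $|u-v|$ for the induced distance. For a polynomial $F$, the norms $\|F\|_1$ and $\|F\|_2$ are those of its vector of monomial coefficients. Note that $\|F_1F_2\|_1\leq\|F_1\|_1\|F_2\|_1$. The Hausdorff distance is $\dH$.

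\head{Smoothness spaces.}
We measure smoothness in the Euclidean norm of $\R^D$.

\begin{Def}
The class $\cG$ consists of the $\Z^d$-periodic maps $g:\R^d\to\R^D$ such that $\|g\|\leq1$, $\|\partial^\bk g\|\leq H$ for $1\leq|\bk|\leq\floor\beta$, and $\|\partial^\bk g(v+t)-\partial^\bk g(v)\|\leq H|t|^{\beta-\floor\beta}$ for $|\bk|=\floor\beta$.
\end{Def}

Let $T_vg$ be the Taylor polynomial of degree $\floor\beta$ at $v$. Every $g\in\cG$ satisfies
\begin{equation}\label{eq:taylor}
\|g(u)-g(v)\|\leq C|u-v|^b,\qquad \|g(v+t)-T_vg(t)\|\leq C|t|^\beta\quad(t\in\R^d).
\end{equation}

\head{Random series.}
Let $\psi$ be the convolution of the indicator of $[-2,2]^d$ with a smooth product probability density that is positive exactly on $(-1,1)^d$. Then $0\leq\psi\leq1$, $\psi=1$ on $[-1,1]^d$, and $\psi=0$ outside $(-3,3)^d$. At every point, the gradients of the integer translates of $\psi$ span $\R^d$. For $j\geq4$ and $v\in\cN_j=2^{-j}\Z^d/\Z^d$, let $\psi_{j,v}$ be the periodic extension of $\psi(2^j(\cdot-v))$. Put
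\[
\xi(u)=c_0\sum_{j\geq4}j^{-2}2^{-j\beta}\sum_{v\in\cN_j}\zeta_{j,v}\,\psi_{j,v}(u),
\]
where the $\zeta_{j,v}$ are independent and uniform on the unit sphere of $\R^D$. The constant $c_0=c_0(d,\beta,H)$ is so small that $\xi\in\cG$ for all coefficients of norm at most one. Bounded random series of this kind are standard priors on H\"older balls \citep{GN}.

\section{Main results}\label{sec:main}

\begin{As}\label{as}
The generator is $g^*=(1-\tau)g_0+\tau\xi$, where $g_0\in\cG$ is arbitrary and $\tau\in(0,1]$ is fixed. Given $g^*$, the observations $X_1,\dots,X_n$ are independent draws from \eqref{eq:model}. The noise level is known and satisfies $\sigma_0\leq\sigma\leq e^D$ for a fixed $\sigma_0>0$.
\end{As}

Every realization of $g^*$ lies in $\cG$, so it satisfies the assumption of \citet{YPb}. Probabilities below refer to both $\xi$ and the sample. Recall the definition \eqref{eq:m} of $m$.

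\begin{Th}[number of samples]\label{th:samples}
Grant Assumption \ref{as} and fix $\delta\in(0,1/2]$. There are $C_*,c_*>0$, depending only on $d,\beta,H,\tau,\sigma_0,\delta$, such that the following holds whenever $C_*\leq m\leq D^{c_*}$.
\begin{itemize}
\item[(i)] If $n\geq(\sigma^2/\eps)^{(1+\delta)m}$, there is an estimator with $\p(\dH(\widehat\cM,\cM)\leq\eps)\geq1-\eps$. It does not use $g_0$. It performs at most $n\eps^{-C}$ arithmetic operations and solves at most $\eps^{-C}$ linear programs, each of size at most $\eps^{-C}$.
\item[(ii)] If $n\leq(\sigma^2/\eps)^{(1-\delta)m}$, every estimator, even one that knows $g_0$, has $\p(\dH(\widehat\cM,\cM)\leq\eps)\leq\eps$.
\end{itemize}
\end{Th}

Write the score function of $X$ as $s^*(y)=(f^*(y)-y)/\sigma^2$. Fix any point $y_0$ with $\|y_0\|\leq1$. By the \emph{normalized derivatives} we mean the numbers $\sigma^{2|\bk|}\partial^\bk f^*_l(y_0)$, $1\leq l\leq D$.

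\begin{Th}[number of derivatives]\label{th:jets}
Under the conditions of Theorem \ref{th:samples} the following holds.
\begin{itemize}
\item[(i)] Suppose that the normalized derivatives with $|\bk|\leq(1+\delta)m$ are given, each with an arbitrary error of at most $\eps^m$. Then one can compute $\widehat\cM$ with $\p(\dH(\widehat\cM,\cM)\leq\eps)\geq1-\eps$, using $\eps^{-C}$ arithmetic operations and $\eps^{-C}$ linear programs of size $\eps^{-C}$.
\item[(ii)] Suppose that the normalized derivatives with $|\bk|\leq(1-\delta)m$ are given, rounded to multiples of $e^{-D}$. Then every procedure has $\p(\dH(\widehat\cM,\cM)\leq\eps)\leq\eps$.
\end{itemize}
\end{Th}

The precision in (ii) is much finer than in (i), so the obstacle there is the order of the derivatives.

\begin{Co}\label{co}
Grant Assumption \ref{as} with fixed $\sigma$. Let $n\to\infty$ with $\log\log n=o(\log D)$ and $\log D=o(\log n)$, and put
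\[
\eps_n=\exp\Big\{-\sqrt{(\beta/d)\log D\,\log n}\Big\}.
\]
For every $\gamma\in(0,1)$, some estimator has Hausdorff error at most $\eps_n^{1-\gamma}$ with probability tending to one. Every estimator has error larger than $\eps_n^{1+\gamma}$ with probability tending to one.
\end{Co}

Indeed, for $\eps=\eps_n^{1\mp\gamma}$ we have $m\to\infty$, $m\leq D^{o(1)}$ and $m\log(\sigma^2/\eps)=((1\mp\gamma)^2+o(1))\log n$, so Theorem \ref{th:samples} applies with a small $\delta$. The same calculation covers $D=n^\alpha$ when $\alpha$ is small in terms of $\gamma$. The optimal error is then a power of $n$, with exponent $-(1\pm\gamma)\sqrt{\alpha\beta/d}$.

We now compare these results with the closest earlier ones. \citet{LK} show that $\sigma^6$ samples are needed for a polygonal curve with at most $D$ segments, and that third moments determine such a curve locally. Costs of the form $\sigma^{2k}$, with $k$ the number of moments required, are familiar from multi-reference alignment \citep{BNR}. Theorem \ref{th:samples} identifies this number for a nonparametric surface. It also finds a second factor, $\eps^{-m}$, which dominates at fixed noise.

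At accuracy $\eps$ the surface consists of about $D^m$ polynomial pieces. For $D^m$ independently perturbed components, the algorithm of \citet{BCMV} uses tensors of order about $2m$. Ours needs order $(1+\delta)m$, which is the parameter-counting threshold. The saving is possible because the pieces of a surface are nested and can be found one scale at a time.

The following informal argument explains the formula. Divide the range from $1$ to $\eps$ into $m$ scales, so that each piece splits into $D$ pieces at the next scale. A linear function can single out one of these $D$ pieces, and at the $i$-th scale its norm is $\eps^{-i/m}$. The product of $m$ such functions has norm about $\eps^{-m/2}$, so estimating its mean takes $\sigma^{2m}\eps^{-m}$ samples. Two difficulties remain. First, the product is very large on distant parts of the surface. We remove these values by an orthogonal projection of its coefficient tensor. Second, squaring the polynomial to make it positive would double the exponent. We avoid this by requiring positivity only near the current estimate of the surface.

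The results have limits. The constants $C_*$, $1/c_*$ and the exponent in the running time are large. Periodicity is used to exclude a boundary. We estimate the set $\cM$, not the distribution on it, and we do not treat unknown or vanishing $\sigma$.

\section{Proof of the upper bounds}\label{sec:upper}

Write $g=g^*$. The coefficient of $\zeta_{j,v}\psi_{j,v}$ in $g$ is $a_j=\tau c_0j^{-2}2^{-j\beta}$. Put
\[
J=\lceil(2/b)\log_2(1/\eps)\rceil+4,\qquad\kappa=J^3.
\]
The constants $c_*$ and then $C_*$ are chosen last. Hence constants and fixed powers of $m$ and $\kappa$ are smaller than any power of $D$ fixed in advance. Also, $D^C\leq1/\eps$ and $D^{Cm}=\eps^{-Cd/\beta}$. We use these facts without comment. In $\DO$ the exponent depends only on $d$ and $\beta$, and \emph{not} on the tuning constants $A,Q,B$ introduced below. Exponents denoted by $C$ may depend on them.

Both upper bounds follow from one statement about moments.

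\begin{Prop}\label{prop}
With probability at least $1-\eps/2$ over $\xi$, the following holds. Let $\mu$ be the law of $g(U')$, where $U'$ has any density with values in $[1/D,D]$. Let $\widehat L$ be a linear functional on polynomials such that
\begin{equation}\label{eq:moments}
\Big|\widehat L(x^\bk)-\int x^\bk\dd\mu\Big|\leq\eps^{(1+\delta)m/2}\qquad\text{for }|\bk|\leq(1+\delta)m.
\end{equation}
Then the algorithm of Step 3 returns a finite set within Hausdorff distance $\eps$ of $\cM$. It solves at most $\eps^{-C}$ linear programs and linear systems of size at most $\eps^{-C}$.
\end{Prop}

\head{Step 1: local geometry.}
A few coordinates already determine a point of the surface.

\begin{Lem}\label{lem:chart}
There is $d_\star=\cO(m)$ such that the projection $\Omega$ onto the first $d_\star$ coordinates has the following properties with probability at least $1-\eps/8$.
\begin{itemize}
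\item[(i)] For all $u,u'$ we have $|u-u'|^b\leq\DO\|\Omega g(u)-\Omega g(u')\|+\eps^2$.
\item[(ii)] For every $u_0$ there is a polynomial map $\Gamma:\R^{d_\star}\to\R^D$, of degree at most $N_0=N_0(\beta)\geq1$ and with coefficients bounded by $\DO$, such that for all $u$ and $\|z\|\leq4$
\[
\|g(u)-\Gamma(\Omega g(u))\|\leq\DO|u-u_0|^\beta,\qquad\dist(\Gamma(z),\cM)\leq\DO\|z-\Omega g(u_0)\|^{\beta'}.
\]
\item[(iii)] If $\beta>1$, then for every $u_0$ there is an affine map $\vartheta:\R^D\to\R^d$, with coefficients bounded by $\DO$, such that $|\vartheta(g(u_0+t))-t|\leq\DO|t|^{\beta\wedge2}$ for $|t|\leq1$.
\end{itemize}
\end{Lem}

Near its support, each bump is almost a linear function on the surface. Let $M=2^{G_0}$ with $G_0=\floor{\log_2D/(5d(1+1/\beta))}$.

\begin{Lem}\label{lem:linear}
With probability at least $1-\eps/8$, for all $4\leq j\leq J$ and $v\in\cN_j$ there is a linear function $\ell_{j,v}$ with $\|\nabla\ell_{j,v}\|\leq\kappa2^{j\beta}$ and
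\[
|\ell_{j,v}(g(u))-\psi_{j,v}(u)|\leq
\begin{cases}1/M&\text{if }|u-v|\leq M^22^{-j},\\ \kappa(2^j|u-v|)^\beta&\text{for all }u.\end{cases}
\]
\end{Lem}

These lemmas are proved in Appendices \ref{app:chart} and \ref{app:linear}.

\head{Step 2: polynomial weights.}
The next lemma is the main ingredient. Its proof is in Appendix \ref{app:weight}.

\begin{Lem}\label{lem:weight}
Fix a constant $B>0$. With probability at least $1-\eps/8$ the following holds for all $x_0\in\R^D$ and all $h=2^{-j}$ with $j\geq4$ and $h^\beta\geq\eps$. Put $\omega(x)=(1+\|x-x_0\|/h^b)^{-B}$. There is a polynomial $W$ with
\[
\deg W\leq(1+\delta/2)m,\qquad\|W\|_1\leq\eps^{1-(1+\delta/2)m/2},
\]
such that $\omega(x)\leq W(x)\leq C\omega(x)$ whenever $\dist(x,\cM)\leq h^\beta D^{-\beta/d}$.
\end{Lem}

The exact exponent, both here and in the lower bound, comes from the following observation.

\begin{Lem}\label{lem:tensor}
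Let $q\geq K\geq1$ and $\rho_0\geq\dots\geq\rho_K$. For $1\leq a\leq q$ let $x^{(a)}=\sum_{l=0}^Kx_l^{(a)}$ with $\|x_l^{(a)}\|\leq\rho_l$. Expand $\bigotimes_ax^{(a)}$ into the terms $\bigotimes_ax^{(a)}_{l_a}$. For $1\leq i\leq K$, call a term \emph{coarse of order $i$} if at least $q-K+i$ of its indices $l_a$ are smaller than $i$. Then the sum of the terms that are not coarse of any order has norm at most $(K+1)^q\rho_0^{q-K}\rho_1\cdots\rho_K$.
\end{Lem}

\begin{proof}
In such a term, for every $i$, at least $K-i+1$ indices are at least $i$. So its $K$ largest indices are at least $K,K-1,\dots,1$, respectively. There are at most $(K+1)^q$ terms.
\end{proof}

\head{Step 3: the algorithm.}
Put $N=\lceil\beta'+(d+1)/(2b)\rceil$. The algorithm uses constants $A_0,A,Q,B$, which depend on $d,\beta$ and are chosen below in this order. It keeps a finite set $\cX$ with $\dH(\cX,\cM)\leq r$. It starts from $\cX=\{0\}$ and $r=1$, and halves $r$ until $r\leq\eps$. In each round put
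\[
r'=D^{-A}r,\qquad h'=(r')^{1/\beta},\qquad\varrho=(h')^b.
\]
Thus $\varrho^{\beta'}=r'$ and $\varrho\geq r'\geq\eps^2$. Let $h$ be the smallest number $2^{-j}$, $j\geq4$, with $h^\beta\geq D^{4+\beta/d}r$. If there is none, let $h=1$. In both cases $r\leq h^b$ and $h/h'\leq D^C$. For each $x_0\in\cX$, with $\omega$ as in Lemma \ref{lem:weight}, do the following.

(a) Find $W$ with $\deg W\leq(1+\delta/2)m$ and $\|W\|_1\leq\eps^{-(1+\delta/2)m/2}$ such that
\begin{equation}\label{eq:lp}
\omega(x)+\sum_{\bk\neq0}\frac{|\partial^\bk W(x)|}{\bk!}\,r^{|\bk|}\leq W(x)\leq D\omega(x)\qquad\text{for all }x\in\cX.
\end{equation}
This is a linear program. Define $\widehat\nu(F)=(h')^{-d}\widehat L(WF)$.

(b) For each $z\in(r'/d_\star)\Z^{d_\star}$ with $\|z-\Omega x_0\|\leq2r$, put $\chi(x)=(1+\|\Omega x-z\|^2/\varrho^2)^N$ and minimize
\begin{equation}\label{eq:qp}
\widehat\nu(R^2\chi)+(r')^{-2}\sum_{|\bk|\leq N_0}\Big(\widehat\nu\big(R\,(\Omega x-z)^\bk\big)-\mathbf 1\{\bk=0\}\Big)^2+\eps^{2Q}\|R\|_2^2
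\end{equation}
over polynomials $R$ of degree at most $Q$. If the minimum is at most $D^{A_0}$, \emph{accept} $z$ and record the point $\widehat x=\widehat\nu(R\,x)\in\R^D$.

The new set $\cX$ is a maximal $r/4$-separated subset of the recorded points. The algorithm aborts if a linear program is infeasible, if \eqref{eq:qp} is not strictly convex, or if $|\cX|>\eps^{-1-d/b}$. Each $x_0$ has at most $(5d_\star D^A)^{d_\star}\leq\eps^{-C}$ targets $z$, and all spaces of polynomials used have dimension at most $\eps^{-C}$. This gives the complexity bound. Part (b) combines the Christoffel function test for a support \citep{LPP} with local polynomial fitting, as used for manifolds by \citet{AL}.

From now on we work on the events of Lemmas \ref{lem:chart}--\ref{lem:weight}.

\head{Step 4: the linear program.}
If $h=1$, the constant $W=1$ is feasible. Otherwise, each ball of radius $D^3r$ around a point $x\in\cX$ lies in the region covered by Lemma \ref{lem:weight}, and $\omega$ varies on it by a constant factor. A constant multiple of the polynomial from that lemma therefore lies between $2\omega(x)$ and $C\omega(x)$ on the ball. By Lemma \ref{lem:markov}, the sum in \eqref{eq:lp} is at most $C\omega(x)/D\leq\omega(x)$. So the program is feasible.

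Conversely, any feasible $W$ lies between $\omega(x)$ and $2D\omega(x)$ on the ball of radius $r$ around $x\in\cX$. These balls cover $\cM$, so $\omega/D\leq W\leq D^2\omega$ on $\cM$. In particular, $\nu=(h')^{-d}W\mu$ is a positive measure. We write integrals against $\nu$ in the latent variable $u$, with $x=g(u)$. Then
\begin{equation}\label{eq:nu}
D^{-2}\omega(g(u))\leq(h')^d\,\frac{\mathrm d\nu}{\mathrm du}\leq D^3\omega(g(u)).
\end{equation}
By \eqref{eq:moments}, every polynomial $F$ of degree at most $C$ satisfies
\[
\Big|\widehat\nu(F)-\int F\dd\nu\Big|\leq(h')^{-d}\eps^{\delta m/4}\|F\|_1\leq\eps^{\delta m/8}\|F\|_1 .
\]
Since $m\geq C_*$, the first term of \eqref{eq:qp} differs from $\int R^2\chi\dd\nu$ by at most $\frac12\eps^{2Q}\|R\|_2^2$. So \eqref{eq:qp} is strictly convex, and its minimizer solves a linear system. When $\|R\|_2\leq\eps^{-Q-1}$, replacing $\widehat\nu$ by $\nu$ changes $\widehat x$ and each bracket in \eqref{eq:qp} by at most $r'$.

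\head{Step 5: targets near the surface are accepted.}
Let $\|g(u_1)-x_0\|\leq r$ and $\|z-\Omega g(u_1)\|\leq r'$. Write $u=u_1+t$ with $|t|\leq1/2$, and put $\varphi=1+|t|/h'$. We first construct a polynomial $R_0\geq0$ with $\deg R_0\leq C$ and $\|R_0\|_1\leq\eps^{-C}$ such that
\begin{equation}\label{eq:R0}
R_0(g(u))\geq c\quad\text{for }|t|\leq h'/4,\qquad\int(R_0+R_0^2)\,\varphi^{2\beta+2N}\dd\nu\leq D^4.
\end{equation}

By Lemma \ref{lem:chart}(i) there is $h_1=\DO h\geq Dh$ such that $\|g(u)-x_0\|/h^b\geq(|t|/h)^c$ for $|t|>h_1$. As $h/h'\leq D^C$, this gives
\begin{equation}\label{eq:tail}
\omega(g(u))\leq\varphi^{-cB}\qquad\text{for }|t|>h_1,
\end{equation}
with $c$ independent of $B$. Choose levels $4\leq j_1<\dots<j_p$ with gaps at most $G_0$, such that $h'/2<2^{-j_p}\leq h'$ and either $j_1=4$ or $2^{-j_1}\geq h_1$. We can take $p\leq C$. Let $\psi_i$ and $\ell_i$ be the bump and the linear function at the node of $\cN_{j_i}$ nearest to $u_1$. Put $R_0=\prod_i\ell_i^{2q_i}$, with constant exponents $q_i$ to be chosen.

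If $|t|\leq h'/4$, all $\psi_i(u)$ equal one, so $R_0\geq c$. If all $\psi_i(u)$ are nonzero, then $\varphi\leq C$ and $R_0\leq C$. Suppose next that $|t|\leq h_1$ and that $i$ is the first index with $\psi_i(u)=0$. By Lemma \ref{lem:linear}, the earlier linear factors are at most $2$ in absolute value, the $i$-th is at most $1/M$, and the later ones are at most $D^C$. Here also $\varphi\leq D^C$. Choosing $q_p,q_{p-1},\dots,q_1$ successively large, we obtain $R_0\leq C\varphi^{-2\beta-2N-d-1}$ for $|t|\leq h_1$. For $|t|>h_1$ we have $\varphi\geq D$ and hence $R_0\leq\varphi^C$. This is compensated by \eqref{eq:tail} once $B$ is large, which fixes $B$. Now \eqref{eq:R0} follows from \eqref{eq:nu}.

Next we turn $R_0$ into a polynomial $R$ with
\begin{equation}\label{eq:kernel}
\int R\,t^\bk\dd\nu=\mathbf 1\{\bk=0\}\quad(|\bk|\leq\floor\beta),\qquad|R|\leq\DO R_0\varphi^\beta\quad\text{on }\cM.
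\end{equation}
By \eqref{eq:nu} and \eqref{eq:R0}, the Gram matrix $\big(\int R_0(t/h')^{\bk+\bl}\dd\nu\big)_{|\bk|,|\bl|\leq\floor\beta}$ has least eigenvalue at least $D^{-3}$. For $\beta\leq1$ take $R=R_0/\int R_0\dd\nu$. For $\beta>1$, replace $(t/h')^\bl$ in this matrix by $(\vartheta(x)/h')^\bl$, with $\vartheta$ from Lemma \ref{lem:chart}(iii) at $u_1$. By \eqref{eq:R0}, the entries change by at most $\DO(h')^{(\beta-1)\wedge1}$. This is below $D^{-4}$ if $A$ is large. So the new matrix has an inverse of norm at most $D^4$, and a linear combination of the polynomials $R_0(\vartheta/h')^\bl$ satisfies \eqref{eq:kernel}. Choose $Q$ so that $\deg R\leq Q$ and $\|R\|_2\leq\eps^{-Q}$.

For $|\bk|\leq N_0$, the function $F(u)=(\Omega g(u)-z)^\bk$ has $\beta$-H\"older norm at most $C$. Its Taylor expansion at $u_1$, together with \eqref{eq:R0} and \eqref{eq:kernel}, gives
\[
\Big|\int RF\dd\nu-F(u_1)\Big|\leq\DO(h')^\beta=\DO r'.
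\]
Moreover, $|F(u_1)|\leq r'$ for $\bk\neq0$. Since $\chi\leq C\varphi^{2N}$ on $\cM$, we also have $\int R^2\chi\dd\nu\leq\DO$. So the value of \eqref{eq:qp} at $R$ is $\DO$, with an exponent independent of $A,Q,B$. We take $A_0$ to be this exponent. Then $z$ is accepted.

\head{Step 6: recorded points are near the surface.}
Let $z$ be any accepted target. By Step 4, its minimizer $R$ satisfies
\begin{equation}\label{eq:accepted}
\int R^2\chi\dd\nu\leq\DO,\qquad\Big|\int R\,(\Omega x-z)^\bk\dd\nu-\mathbf 1\{\bk=0\}\Big|\leq\DO r'\quad(|\bk|\leq N_0).
\end{equation}
Let $u_0$ minimize $\Delta(u)=1+\|\Omega g(u)-z\|/\varrho$. Then $\|\Omega g(u)-\Omega g(u_0)\|\leq2\varrho\Delta(u)$, so Lemma \ref{lem:chart}(i) gives
\begin{equation}\label{eq:Delta}
(1+|u-u_0|/h')^b\leq\DO\Delta(u).
\end{equation}
By \eqref{eq:nu} and the choice of $N$, this implies $\int\Delta^{2\beta'}\chi^{-1}\dd\nu\leq\DO$. The Cauchy--Schwarz inequality then yields $\int|R|\Delta^{\beta'}\dd\nu\leq\DO$. For large $A$ we have $\int R\dd\nu\geq1/2$, and hence $\Delta(u_0)\leq\DO$.

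Take $\Gamma$ from Lemma \ref{lem:chart}(ii) at $u_0$. By \eqref{eq:Delta} and the bound on $\Delta(u_0)$,
\[
\|g(u)-\Gamma(\Omega g(u))\|\leq\DO r'\Delta(u)^{\beta'},\qquad\dist(\Gamma(z),\cM)\leq\DO r'.
\]
So $\widehat x$ is within $\DO r'$ of $\int R\,\Gamma(\Omega x)\dd\nu$. Expanding $\Gamma$ around $z$ and using \eqref{eq:accepted}, we see that this integral is within $\DO r'$ of $\Gamma(z)$. Together with \eqref{eq:accepted} for $|\bk|\leq1$, this proves
\begin{equation}\label{eq:sound}
\dist(\widehat x,\cM)\leq\DO r',\qquad\|\Omega\widehat x-z\|\leq\DO r'.
\end{equation}

Every point $g(u_1)$ has a pair $(x_0,z)$ as in Step 5. The corresponding $\widehat x$ is within $\DO r'$ of some $g(u_2)$, and then $\|\Omega g(u_1)-\Omega g(u_2)\|\leq\DO r'$ by \eqref{eq:sound}. Lemma \ref{lem:chart}(i) and \eqref{eq:taylor} give $\|\widehat x-g(u_1)\|\leq\DO r'$. Thus the recorded points are within Hausdorff distance $D^{\cO(1)-A}r$ of $\cM$, and we take $A$ so large that this is at most $r/16$. The new set $\cX$ then satisfies $\dH(\cX,\cM)\leq r/2$ and has at most $Cr^{-d/b}$ points. Proposition \ref{prop} follows.

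\head{Step 7: from samples and derivatives to moments.}
Given samples, let $\widehat L(x^\bk)$ be the empirical mean of the Hermite polynomial $H_\bk(y)=\E(y+\mathrm i\sigma Z')^\bk$, where $Z'\sim\cN(0,I_D)$. This is the usual unbiased estimator of the moments of $g(U)$; see, for example, \citet{DWYZ}. By Jensen's and H\"older's inequalities, $\E H_\bk(X)^2\leq(1+2\sigma\sqrt{2|\bk|})^{2|\bk|}$. So for $n\geq(\sigma^2/\eps)^{(1+\delta)m}$, the variances over all $|\bk|\leq(1+\delta/2)m$ sum to at most $\eps^{(1+\delta)m-C}$. By Chebyshev's inequality, \eqref{eq:moments} holds with $\delta/2$ in place of $\delta$, except with probability $\eps^{\delta m/2-C}\leq\eps/2$. This proves Theorem \ref{th:samples}(i).

The normalized derivative $\sigma^{2|\bk|}\partial^\bk f_l^*(y_0)$ is the cumulant with index $\bk+\mathbf e_l$ of the conditional law $\mu$ of $g(U)$ given $X=y_0$. The conditional density of $U$ lies between $e^{-2/\sigma_0^2}$ and $e^{2/\sigma_0^2}$. Cumulants of order $q$ of a law on the unit ball are at most $q^q$ in absolute value. A moment of order $q$ is a sum, over at most $q^q$ set partitions, of products of cumulants. So errors $\eps^m$ in the cumulants produce errors at most $\eps^{m-C}$ in the moments of order up to $(1+\delta)m$. Hence \eqref{eq:moments} holds, and Theorem \ref{th:jets}(i) follows. \myendproof

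\section{Proof of the lower bounds}\label{sec:lower}

\head{Step 1: hiding part of one level.}
Let $j$ be the largest level with $a_j\geq16\eps$. We reveal all coefficients except the $\zeta_{j,v}$ with $v\in\cN_{j-2}$, and argue conditionally on the revealed ones. There are $S=2^{(j-2)d}\geq D^{m-d/\beta}$ hidden coefficients. Let $\bar g\in\cG$ be the generator with these coefficients set to zero. Then $\|g-\bar g\|\leq C\eps$ everywhere, and $g(v)=\bar g(v)+a_j\zeta_{j,v}$ for $v\in\cN_{j-2}$.

Fix a set $\mathcal S$. If $\dH(\mathcal S,\cM)\leq\eps$ for some hidden coefficients, then by \eqref{eq:taylor} $\mathcal S$ is covered by $\eps^{-C}$ balls of radius $2\eps$. The event $\dH(\mathcal S,\cM)\leq\eps$ then forces each hidden coefficient into a fixed union of $\eps^{-C}$ balls of radius $3/16$. By Lemma \ref{lem:sphere} and independence, the event has probability at most $(\eps^{-C}e^{-cD})^S\leq e^{-S}$.

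Suppose that the hidden configurations are split into at most $e^{S/2}$ classes, and that within each class the laws of the data are within total variation distance $\pi$. Replace the law of the data by that of a representative of the class, and apply the last bound for each value of the data. Every procedure then satisfies
\begin{equation}\label{eq:count}
\p(\dH(\widehat\cM,\cM)\leq\eps)\leq\pi+e^{S/2}e^{-S}.
\end{equation}

\head{Step 2: derivatives.}
The data in Theorem \ref{th:jets}(ii) consist of at most $(D+1)^{(1-\delta)m+1}$ numbers. By the bound on cumulants above, each takes at most $e^{2D}$ values. So the data take at most $e^{S/2}$ values, and \eqref{eq:count} applies with $\pi=0$. This proves Theorem \ref{th:jets}(ii).

\head{Step 3: moment tensors lie near small subspaces.}
This step is a multiscale form of local moment matching; compare \citet{MWY}. Put $K=\lceil(1-\delta/4)m\rceil$, $G=\floor{\log_2D/d}$ and $\rho=2^{-\beta G}$. For $1\leq l\leq K$, let $f_l$ be the piecewise Taylor approximation of $\bar g$ on the partition of $[0,1]^d$ into $2^{dGl}\leq D^l$ equal cubes. Let $f_0=0$. Write
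\[
g(u)=\sum_{l=0}^Kx_l,\qquad x_l=f_{l+1}(u)-f_l(u)\quad(l<K),\qquad x_K=g(u)-f_K(u).
\]
Then $\|x_l\|\leq C\rho^l$ for all $l$, because $\rho^K\geq\eps$. Only $x_K$ depends on the hidden coefficients.

Apply Lemma \ref{lem:tensor} to $g(u)^{\otimes q}$ for $K<q\leq q_*=\lceil m^2\log^2D\rceil$, and symmetrize all terms. In a coarse term of order $i$, select $q-K+i$ factors with indices below $i$. Up to order, these indices can be chosen in at most $(q+1)^K$ ways. The product of the selected factors is a polynomial in $u$ of degree at most $q\beta$ on each of at most $D^i$ cubes. The other $K-i$ factors are treated as arbitrary vectors. So the symmetrized coarse terms lie in a subspace $\cV_q$ that depends only on $\bar g$, and
\[
\dim\cV_q\leq K(q+1)^K(q\beta+1)^dD^K.
\]
Integrating over $u$, we find that $\mathsf M_q=\int g(u)^{\otimes q}\dd u$ lies within $(CK)^q\rho^{K^2/2}$ of $\cV_q$.

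\head{Step 4: samples.}
Put $\bar\sigma=\sigma\vee1$ and $\eta=\bar\sigma^{-K}\eps^m$. Classify the configurations by the tensors $\mathsf M_q$ for $q\leq K$, and by the projections of $\mathsf M_q$ onto $\cV_q$ for $K<q\leq q_*$, each up to accuracy $\eta$. These vectors have norm at most one, and their total dimension is at most $D^{K+\delta m/16}$. Since $\sigma\leq e^D$, we have $\log(C/\eta)\leq D^2$. So there are at most $e^{S/2}$ classes.

Let $\mathsf p,\mathsf p'$ be the densities of $X$ for two configurations in one class, and let $\Delta_q=\|\mathsf M_q-\mathsf M_q'\|$. We use the standard bound \citep{BNR,DWYZ}
\[
\chi^2(\mathsf p\,\|\,\mathsf p')\leq e^{1/(2\sigma^2)}\sum_{q\geq1}\frac{4^q}{q!\,\sigma^{2q}}\max_{i\leq q}\Delta_i^2 .
\]
To check it, move the origin to the mean of $\mathsf p'$. The new moment differences $\widetilde\Delta_q$ are at most $2^q\max_{i\leq q}\Delta_i$. Jensen's inequality gives $\mathsf p'\geq e^{-1/(2\sigma^2)}\phi$, where $\phi$ is the density of $\cN(0,\sigma^2I_D)$. Finally, $\int(\mathsf p-\mathsf p')^2/\phi=\sum_q\widetilde\Delta_q^2/(q!\sigma^{2q})$.

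Within a class, $\Delta_q\leq\eta$ for $q\leq K$, $\Delta_q\leq\eta+2(CK)^q\rho^{K^2/2}$ for $K<q\leq q_*$, and $\Delta_q\leq2$ for all $q$. Also, $\rho^{K^2}\leq e^{CK^2}\eps^{(1-\delta/2)m}$. Since $D$ is large,
\[
\chi^2(\mathsf p\,\|\,\mathsf p')\leq C\eta^2+\bar\sigma^{-2K}\big(e^{CK^2}\rho^{K^2}+e^{-q_*}\big)\leq\bar\sigma^{-2K}\eps^{(1-2\delta/3)m}.
\]
If $n\leq(\sigma^2/\eps)^{(1-\delta)m}$, then $n\chi^2\leq\eps^{\delta m/3}$. By Pinsker's inequality we may take $\pi=\eps^{\delta m/6}\leq\eps/2$ in \eqref{eq:count}. This proves Theorem \ref{th:samples}(ii). \myendproof

\begin{thebibliography}{99}\small
\bibitem[Aamari and Levrard(2019)]{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Anderson et~al.(2014)]{ABGRV} J.~Anderson, M.~Belkin, N.~Goyal, L.~Rademacher, and J.~Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. \emph{COLT}, 2014.
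\bibitem[Bandeira et~al.(2020)]{BNR} A.~Bandeira, J.~Niles-Weed, and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2, 2020.
\bibitem[Bhaskara et~al.(2014)]{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.
\bibitem[Borwein and Erd\'elyi(1995)]{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Doss et~al.(2023)]{DWYZ} N.~Doss, Y.~Wu, P.~Yang, and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Fefferman et~al.(2023)]{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas, and H.~Narayanan. Fitting a manifold to data in the presence of large noise. arXiv preprint, 2023.
\bibitem[Fefferman et~al.(2026)]{FGLMN} C.~Fefferman, A.~Gangopadhyay, M.~Lassas, J.~Marty, and H.~Narayanan. Denoising data using convex relaxations. arXiv:2605.02327, 2026.
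\bibitem[Genovese et~al.(2012)]{GPVW12} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Genovese et~al.(2014)]{GPVW14} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman. Nonparametric ridge estimation. \emph{Ann. Statist.}, 42, 2014.
\bibitem[Gin\'e and Nickl(2011)]{GN} E.~Gin\'e and R.~Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\leq r\leq\infty$. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Gonz\'alez-Sanz et~al.(2025)]{GMSS} A.~Gonz\'alez-Sanz, G.~Mordant, \'A.~Samperio, and B.~Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976, 2025.
\bibitem[Lasserre et~al.(2022)]{LPP} J.~B.~Lasserre, E.~Pauwels, and M.~Putinar. \emph{The Christoffel--Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.
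\bibitem[Lo and Khoo(2024)]{LK} P.~Lo and Y.~Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220, 2024.
\bibitem[Ma et~al.(2024)]{MWY} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
\bibitem[Nguyen et~al.(2026)]{NLBH} T.~Nguyen, D.~Le, N.~Bariletto, and N.~Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478, 2026.
\bibitem[Spielman and Teng(2004)]{ST} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 51, 2004.
\bibitem[Vershynin(2018)]{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vershynin(2020)]{V20} R.~Vershynin. Concentration inequalities for random tensors. \emph{Bernoulli}, 26, 2020.
\bibitem[Yakovlev and Puchkin(2025a)]{YPa} K.~Yakovlev and N.~Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. \emph{COLT}, 2025.
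\bibitem[Yakovlev and Puchkin(2025b)]{YPb} K.~Yakovlev and N.~Puchkin. Simultaneous approximation of the score function and its derivatives by deep neural networks. arXiv preprint, December 2025.
\bibitem[Yakovlev et~al.(2025)]{YMP} K.~Yakovlev, A.~Markovich, and N.~Puchkin. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.
\end{thebibliography}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma \ref{lem:chart}}\label{app:chart}

\head{Step 1: statement (i).}
Let $4\cdot2^{-j}<|u-u'|\leq8\cdot2^{-j}$ with $4\leq j\leq J$, and let $v\in\cN_j$ be nearest to $u$. Then $\psi_{j,v}(u)=1$ and $\psi_{j,v}(u')=0$. So $g(u)-g(u')$ is the sum of $a_j\zeta_{j,v}$ and an independent vector. By the density bound in Lemma \ref{lem:sphere},
\[
\p\big(\|\Omega g(u)-\Omega g(u')\|\leq a_jD^{-2}\big)\leq D^{-d_\star}.
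\]
For every $u$ and unit vector $e$, some bump of level $4$ has derivative at least $c$ in absolute value at $u$ in direction $e$. If $\beta>1$, the same argument gives $\p(\|\Omega\nabla g(u)e\|\leq cD^{-2})\leq D^{-d_\star}$.

Apply these bounds on nets whose mesh is a sufficiently high power of $\eps$, depending only on $\beta$. There are $D^{\cO(m)}$ events, so a suitable $d_\star=\cO(m)$ makes their total probability at most $\eps/8$. Outside them, H\"older continuity gives
\[
\|\Omega g(u)-\Omega g(u')\|\geq D^{-3}|u-u'|^\beta\quad\text{if }|u-u'|^b\geq\eps^2,\qquad\|\Omega\nabla g(u)e\|\geq D^{-3}\quad\text{if }\beta>1.
\]
The first bound proves (i) for $\beta\leq1$. For $\beta>1$ it proves (i) when $|u-u'|^{(\beta-1)\wedge1}\geq D^{-4}$. For closer pairs, use the second bound and a first-order Taylor expansion.

\head{Step 2: statements (ii) and (iii).}
For $\beta\leq1$ take $\Gamma\equiv g(u_0)$. For $\beta>1$, let $T=T_{u_0}g$, and let $P$ be a left inverse of $\Omega\nabla g(u_0)$ of norm at most $D^3$. Define polynomial maps by
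\[
t_0(z)=0,\qquad t_{i+1}(z)=t_i(z)+P\big(z-\Omega T(t_i(z))\big).
\]
Let $z=\Omega T(t)+e$ with $|t|\leq1$ and $\|e\|\leq C$. Then
\[
t_{i+1}-t=P\Omega\big(T(t)-T(t_i)-\nabla g(u_0)(t-t_i)\big)+Pe.
\]
For $i\leq\floor\beta$ the first term is at most $\DO(|t|+|t_i|)|t-t_i|$. Induction gives
\[
|t_i(z)-t|\leq\DO(|t|^{i+1}+\|e\|).
\]
Put $\Gamma=T\circ t_{\floor\beta}$ and $\vartheta=t_1\circ\Omega$. For $z=\Omega g(u_0+t)$ we have $\|e\|\leq C|t|^\beta$, which gives (iii) and the first bound in (ii). For general $z$ take $t=0$. Then $|t_{\floor\beta}(z)|\leq\DO\|z-\Omega g(u_0)\|$, and comparing $\Gamma(z)$ with $g(u_0+t_{\floor\beta}(z))$ gives the second bound. \myendproof

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}

Write $g=\bar g+a_j\zeta\psi_{j,v}$, where $\zeta=\zeta_{j,v}$ is independent of $\bar g\in\cG$. In the cube of radius $M^22^{-j}$ around $v$, take a grid of mesh $2^{-j}M^{-2/\beta}$ that contains $v$. The Taylor coefficients of $\bar g$ at its nodes span a subspace of dimension at most $CM^{2d(1+1/\beta)}\leq\sqrt D$. Let $\Pi$ be the projection onto its orthogonal complement. By \eqref{eq:taylor}, $\|\Pi\bar g(u)\|\leq C2^{-j\beta}M^{-2}$ on the cube, and $\|\Pi\bar g(u)\|\leq C|u-v|^\beta$ everywhere.

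By Lemma \ref{lem:sphere}, $\|\Pi\zeta\|\geq1/2$ except with probability $e^{-cD}$. The function $\ell_{j,v}(x)=\langle\Pi\zeta,x\rangle/(a_j\|\Pi\zeta\|^2)$ then has gradient of norm at most $2/a_j$ and satisfies $|\ell_{j,v}(g(u))-\psi_{j,v}(u)|\leq2\|\Pi\bar g(u)\|/a_j$. A union bound over the $\eps^{-C}$ pairs $(j,v)$ finishes the proof. \myendproof

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}

Fix $j$ and a node $v\in\cN_{j+G_0}$, and put $r_*=h^\beta D^{-\beta/d}$. Throughout, $x=g(u)+y$ with $\|y\|\leq r_*$, and $u$ is represented in $\R^d$ by the point nearest to $v$. We build a polynomial concentrated where $u$ is close to $v$, and then sum over $v$.

\head{Step 1: levels and blocks.}
Put $\delta_1=\delta/10$ and
\[
G=\floor{(1-\delta_1)\log_2D/d},\qquad G'=\floor{(1-2\delta_1)\log_2D/d},\qquad\theta=2^{-\beta(G-G')/2}\leq D^{-c}.
\]
Both $2^{-\beta G'}$ and $D^{-\beta/d}$ are at most $\theta^2$. Let $t$ be the largest integer with $j-(t-1)G'\geq4$, and let $k=t+L$, where the constant $L$ is chosen in Step 4. Put $j_i=j-(t-i)_+G'$ for $0\leq i\leq k$. Thus $j_0\leq3<j_1$, and the last $L+1$ levels equal $j$.

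Split the coordinates into $k$ blocks of size $D_0=\floor{D/k}$, ignoring the rest. Write $x^{(i)}$ for the $i$-th block of $x$. Let $v_i\in\cN_{j_i}$ be nearest to $v$, and let $\psi_i=\psi_{j_i,v_i}$. Write the $i$-th block of $a_{j_i}\zeta_{j_i,v_i}$ as $\lambda_i\eta_i$ with $\lambda_i\geq0$ and $\|\eta_i\|=1$. Let $\bar g\in\cG$ be the generator with these $k$ blocks set to zero. Then
\[
g^{(i)}=\bar g^{(i)}+\lambda_i\eta_i\psi_i,\qquad1\leq i\leq k.
\]
Given $\bar g$ and the $\lambda_i$, the $\eta_i$ are independent and uniform on the unit sphere of $\R^{D_0}$. By Lemma \ref{lem:sphere}, all $\lambda_i$ are at least $a_{j_i}/(4\sqrt k)$, except with probability $2ke^{-cD/k}$. In that case $C2^{-\beta j_i}/\lambda_i\leq\kappa$.

Let $\Pi_i$ project onto the orthogonal complement of the Taylor coefficients of $\bar g^{(i)}$ at $v$, and put $f^{(i)}=\Pi_i\bar g^{(i)}$. By \eqref{eq:taylor}, $\|f^{(i)}(u)\|\leq C|u-v|^\beta$. We have
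\begin{equation}\label{eq:block}
\Pi_ix^{(i)}=\lambda_i\psi_i(u)\Pi_i\eta_i+f^{(i)}(u)+\Pi_iy^{(i)}.
\end{equation}

\head{Step 2: a subspace to project out.}
For $0\leq s\leq t$, let $\mathcal C_s$ be the open cube of radius $8\cdot2^{-j_s}$ around $v$ in $\R^d$. The cube $\mathcal C_0$ contains every $u$. Fix $s<t$ and put $K=k-s$. For $a>s$ and $1\leq l\leq K$, let $f_l^{(a)}$ be the piecewise Taylor approximation of $f^{(a)}$ on the partition of $\mathcal C_s$ into $2^{dGl}$ equal cubes. Let $f_0^{(a)}=0$. For $u\in\mathcal C_s$ write
\[
f^{(a)}(u)+\Pi_ay^{(a)}=\sum_{l=0}^Kx_l^{(a)},\qquad x_l^{(a)}=f^{(a)}_{l+1}(u)-f^{(a)}_l(u)\quad(l<K),
\]
where $x_K^{(a)}$ is the remainder. Then $\|x_l^{(a)}\|\leq\rho_l=C(2^{-\beta(j_s+lG)}\vee r_*)$.

Apply Lemma \ref{lem:tensor} with $q=K$ to the factors $a=s+1,\dots,k$. A coarse term of order $i$ has $i$ factors with indices below $i$. Their positions and indices can be chosen in at most $k^{2i}$ ways. Their product is a polynomial in $u$ of degree at most $i\beta$ on each of $2^{dGi}$ cubes. Allowing arbitrary vectors in the other $k-i$ positions, including the first $s$, we obtain a subspace of $(\R^{D_0})^{\otimes k}$ of dimension at most
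\[
k^{2i}(i\beta+1)^d\,2^{dGi}D_0^{k-i}\leq D_0^k\,(Ck^3D^{-\delta_1})^i.
\]
Let $\cV$ be the sum of these subspaces over $s$ and $i$, together with all product tensors that have some factor in the kernel of the corresponding $\Pi_i$. Then $\cV$ depends only on $\bar g$, and $\dim\cV\leq Ck^4D^{-\delta_1}D_0^k\leq D_0^k/100$.

\head{Step 3: the localizing polynomial.}
Let $\eta=\eta_1\otimes\dots\otimes\eta_k$, and let $F$ be the norm of its projection onto $\cV$. Since $\E\eta\eta^\top=D_0^{-k}I$, we have $\E F\leq1/10$. The function $F$ is $1$-Lipschitz in each $\eta_i$. Reveal the $\eta_i$ one at a time and apply Lemma \ref{lem:sphere} to the martingale increments, as in \citet{V20}. This gives $\p(F>1/2)\leq e^{-cD_0/k}$. There are only $\eps^{-C}$ pairs $(j,v)$, so these exceptional events and those of Step 1 have total probability at most $\eps/16$. The same bound holds for the exceptional event in Appendix \ref{app:linear}, which we also exclude.

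Let $T$ be the projection of $\eta$ onto $\cV^\perp$. Then $\|T\|\geq1/2$ and $\langle T,\eta\rangle=\|T\|^2$. Define
\[
\Theta(x)=\|T\|^{-2}\Big\langle T,\bigotimes_{i=1}^k\frac{x^{(i)}}{\lambda_i}\Big\rangle .
\]
By the definition of $\cV$, replacing any factor by its image under $\Pi_i$ does not change its inner product with $T$.

If $|u-v|\leq3h/M$, then all $\psi_i(u)$ equal one. By \eqref{eq:block}, $\Pi_ix^{(i)}/\lambda_i$ is within $\kappa(M^{-\beta}+D^{-\beta/d})$ of $\Pi_i\eta_i$. Hence
\begin{equation}\label{eq:core}
1/2\leq\Theta(x)\leq3/2\qquad\text{for }|u-v|\leq3h/M.
\end{equation}
For general $u$, let $s\leq t$ be the largest index with $u\in\mathcal C_s$. By \eqref{eq:block},
\begin{equation}\label{eq:first}
\prod_{i\leq s}\frac{\|\Pi_ix^{(i)}\|}{\lambda_i}\leq\prod_{i\leq s}\big(1+\kappa2^{-\beta G'(s-i)}\big)\leq4\kappa .
\end{equation}
If $s=t$, each of the remaining $L$ factors is at most $1+\kappa$. So
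\begin{equation}\label{eq:middle}
|\Theta(x)|\leq D\qquad\text{for }|u-v|<8h.
\end{equation}
If $s<t$, then $\psi_i(u)=0$ for all $i>s$. So the last $K=k-s$ factors are exactly those expanded in Step 2, and $T$ annihilates all their coarse terms. Put $p=t-s$. We have $j_{s+i}\leq j_s+iG'$ and $j-j_{s+i}=(p-i)_+G'$, so for $1\leq i\leq K$
\[
\frac{\rho_i}{\lambda_{s+i}}\leq\kappa\Big(2^{-\beta i(G-G')}\vee2^{-\beta G'(p-i)_+}D^{-\beta/d}\Big)\leq\frac{\theta^{\,i\wedge(1+(p-i)_+)}}{K+1}.
\]
The exponents sum to at least $L+p^2/4$. Lemma \ref{lem:tensor} and \eqref{eq:first} give $|\Theta(x)|\leq8\kappa\theta^{L+p^2/4}$. On the other hand, $1+|u-v|/h\leq9\cdot2^{pG'}\leq D^{2p}$. So for any constant $B_2$ we can choose $L$ such that
\begin{equation}\label{eq:far}
|\Theta(x)|\leq\big(D(1+|u-v|/h)\big)^{-B_2}\qquad\text{for }|u-v|\geq8h.
\end{equation}

\head{Step 4: positivity.}
Let $\ell=\ell_{j+G_0,v}$ be given by Lemma \ref{lem:linear}. Note that $|\ell(y)|\leq\kappa M^\beta D^{-\beta/d}\leq D^{-c}$. Hence $|\ell(x)-\psi_{j+G_0,v}(u)|\leq D^{-c}$ for $|u-v|<8h$, and $|\ell(x)|\leq(D(1+|u-v|/h))^{\beta'}$ everywhere.

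Put $w_v=\Theta\,\ell^{2q_0}$ and $B_1=B+d+1$. Choose first the constant $q_0$, using \eqref{eq:middle}, and then $B_2$ and $L$, using \eqref{eq:far}. Together with \eqref{eq:core}, this gives
\begin{align*}
w_v(x)&\geq c&&\text{if }|u-v|\leq h/M,\\
0\leq w_v(x)&\leq C&&\text{if }|u-v|\leq3h/M,\\
|w_v(x)|&\leq\big(D(1+|u-v|/h)\big)^{-B_1}&&\text{otherwise}.
\end{align*}
Consider $W_0=\sum_{v\in\cN_{j+G_0}}\omega(g(v))\,w_v$. By \eqref{eq:taylor}, the ratio $\omega(g(v))/\omega(x)$ and its inverse are at most $C(1+|u-v|/h)^B$. At most $7^d$ nodes lie within $3h/M$ of $u$, and at least one lies within $h/M$. These nodes contribute between $c\,\omega(x)$ and $C\omega(x)$. The others contribute at most $CD^{-B_1}M^d\omega(x)\leq C\omega(x)/D$ in absolute value. So a constant multiple $W$ of $W_0$ satisfies $\omega\leq W\leq C\omega$.

\head{Step 5: degree and norm.}
Since $2^{j\beta}\leq1/\eps$, we have $j\leq m\log_2D/d$. Hence $t\leq1+j/G'\leq(1+4\delta_1)m$, and $\deg W\leq t+C\leq(1+\delta/2)m$. The levels $j_1,\dots,j_t$ form an arithmetic progression with $j_1<G'+4$, so $\sum_{i\leq k}j_i\leq t(j+G'+4)/2+Lj$. Therefore
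\[
\|\Theta\|_1\leq2D^{k/2}\prod_{i\leq k}\lambda_i^{-1}\leq2D^{k/2}\kappa^k2^{\beta\sum_ij_i}\leq\eps^{-t/2-C}.
\]
The factor $\ell^{2q_0}$ and the sum over $v$ cost a further $\eps^{-C}$. As $4\delta_1<\delta/2$ and $m\geq C_*$, the bound on $\|W\|_1$ follows. \myendproof

\section{Auxiliary results}

\begin{Lem}[see \citealp{V18}, Chapter 5]\label{lem:sphere}
Let $\zeta$ be uniform on the unit sphere of $\R^p$. If $F$ is $1$-Lipschitz, then $\E e^{\lambda(F(\zeta)-\E F(\zeta))}\leq e^{C\lambda^2/p}$ for all real $\lambda$. Consequently, for a projection $\Pi$ of rank $p'$,
\[
\p\big(\big|\|\Pi\zeta\|-\sqrt{p'/p}\big|>t\big)\leq2e^{-cpt^2},
\]
and for large $p$ every ball of radius $1/4$ has probability at most $e^{-cp}$. For $p'\leq p-2$, the first $p'$ coordinates of $\zeta$ have a density bounded by $(p/2\pi)^{p'/2}$.
\end{Lem}

The last claim follows from the explicit density, $\pi^{-p'/2}\frac{\Gamma(p/2)}{\Gamma((p-p')/2)}(1-\|x\|^2)^{(p-p'-2)/2}$.

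\begin{Lem}\label{lem:markov}
Let $F$ be a polynomial on $\R^D$ of degree $K\leq D^{1/4}$, with $|F|\leq1$ on the ball of radius $D^3r$ around $x$. Then $\sum_{\bk\neq0}|\partial^\bk F(x)|\,r^{|\bk|}/\bk!\leq2/D$.
\end{Lem}

\begin{proof}
The ball contains a cube of radius $D^{5/2}r$. Markov's inequality $\max_{[-1,1]}|P'|\leq K^2\max_{[-1,1]}|P|$ for polynomials of degree at most $K$ \citep{BE}, applied in each coordinate, gives $|\partial^\bk F(x)|\leq(K^2D^{-5/2}/r)^{|\bk|}$. So the sum is at most $\exp(K^2D^{-3/2})-1\leq2/D$.
\end{proof}

\end{document}
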